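# A Short Proof of the Regret Bound for Learning in Markov Decision Processes under Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider reinforcement learning in an unknown Markov Decision Process (MDP) with $S$ states, $A$ actions and $M$ constraints on average costs. The main theorem of Singh, Gupta and Shroff (2020) states that, with probability greater than $1-\delta$, the reward regret and all $M$ cost regrets of their algorithm UCB-CMDP are at most $34\,T_M S\sqrt{AT\log(T/\delta)}$. Here $T$ is the horizon and $T_M$ is the largest mean hitting time. We give a short and complete proof, with the same constant and for every $M$. Earlier arguments need to control the bias function of an optimistic model. Ours solves one linear equation for the true Markov chain, in which a multiple of the confidence radius is subtracted from the reward. A single supermartingale estimate and a count of visits then bound all the regrets at once.

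## 1. Introduction

In reinforcement learning (RL) under constraints, an agent controls an MDP whose transition probabilities it does not know. It seeks a large reward while keeping several costs within budget. A wireless transmitter, for example, may have to learn how to deliver packets quickly over an unknown channel while limiting its average power.

An optimistic agent plans with the most favorable model that is consistent with its data. Without constraints, the plan solves a Bellman optimality equation, and this bounds the span of its bias function. With constraints, the plan need not be optimal for the reward or for any single cost, and its bias can be arbitrarily large (Remark 3). We show that the analysis does not need the bias of any model in the confidence set other than the true one.

### 1.1 Previous Works

**Optimism without Constraints:** The doubling episodes and confidence sets used below come from the UCRL2 algorithm of Jaksch et al. (2010). We also take from that work the use of hitting times to bound a span, and the scheme of telescoping a potential, applying Azuma's inequality and summing confidence radii. Bounding an $\ell_1$ norm by a union bound over signs is the device of Weissman et al. (2003).

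**Average Constraints:** UCB-CMDP and the statement of Theorem 1 are due to Singh et al. (2020). Their proof applies a span bound established for the true MDP (their Lemma 21) to the optimistic model. Its last step also requires $T$ to be large in terms of $M$. Later versions of that work (Singh et al., 2023) state a weaker $\tilde O(T^{2/3})$ bound. Chen et al. (2022) identify the span of the estimated bias as the obstacle, and obtain $\tilde O(\sqrt T)$ regret with other algorithms. Yu et al. (2026) obtain this rate efficiently for weakly communicating MDPs, again with another algorithm, and under strict feasibility.

The closest analysis is that of Agarwal et al. (2022a,b), who obtain the rate $\tilde O(T_MS\sqrt{AT})$ for related algorithms. They introduce a second model, namely the plausible model under which the current policy has the largest average reward, and bound its bias by dynamic programming. In Agarwal et al. (2022a), the bound is then carried to the observed trajectory through Bellman errors, defined by a vanishing-discount limit, and a geometric mixing assumption whose constants enter the result.

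**Perturbation of Markov Chains:** Cho and Meyer (2000) and Ortner (2024) bound the change in a stationary distribution through the hitting times or the bias of the unperturbed chain. Lemma 6 adapts this idea. Their bounds involve the largest error over all states, whereas we need to charge each state only for its own error.

### 1.2 Contributions

1. We replace the span bound for optimistic models by Lemma 6, whose proof solves one linear system. No second model, dynamic programming, discounting or mixing estimate is needed, and periodic chains are allowed.
2. We compare the visit counts with the planned occupation measures in $\ell_1$. This treats all $M+1$ regrets together, and $M$ appears in no estimate.
3. One sum controls both the confidence radii and the number of episodes (Lemma 5).

We do not treat the other results of Singh et al. (2020), which concern regret tuning, lower bounds and hard constraints.

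## 2. Preliminaries

The state and action spaces $\mathcal S,\mathcal A$ have finite sizes $S,A$. We write $\mathcal X=\mathcal S\times\mathcal A$ and $x_t=(s_t,a_t)$. Given the history up to $x_t$, the state $s_{t+1}$ has law $p(x_t,\cdot)$. The agent knows the reward $r$ and the costs $c_1,\dots,c_M$, which are functions on $\mathcal X$, but does not know $p$. Distributions are row vectors and functions are column vectors, so that $\mu f=\sum_x\mu(x)f(x)$.

A stationary policy $\pi$ draws $a_t$ from $\pi(\cdot|s_t)$. Let $T_{s,s'}$ be the number of steps taken to reach $s'$ from $s$, and put

$$
T_M:=\max\Big\{1,\ \max_\pi\max_{s\ne s'}\mathbb E_\pi T_{s,s'}\Big\}.
$$

Singh et al. (2020) call this the mixing time. The entry $1$ matters only when $S=1$.

We use two standard inequalities (Hoeffding, 1963; Azuma, 1967).

- **Hoeffding.** The mean of $n$ independent $[-1,1]$-valued variables exceeds its expectation by more than $\epsilon>0$ with probability at most $e^{-n\epsilon^2/2}$.
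- **Azuma.** Let $(\mathcal F_t)$ be a filtration. If $Z_t$ is $\mathcal F_{t+1}$-measurable, $|Z_t|\le b$ and $\mathbb E[Z_t|\mathcal F_t]\le0$, then $\mathbb P(\sum_{t=1}^T Z_t>y)\le e^{-y^2/(2Tb^2)}$ for all $y>0$.

## 3. Problem Studied

### 3.1 Expected Average Costs

Given budgets $c_i^{ub}$, let $r^\star$ be the value of the constrained MDP (CMDP)

$$
\sup\ \liminf_{n\to\infty}\frac1n\mathbb E\sum_{t=1}^n r(x_t)
\quad\text{s.t.}\quad
\limsup_{n\to\infty}\frac1n\mathbb E\sum_{t=1}^n c_i(x_t)\le c_i^{ub},\quad i=1,\dots,M, \tag{1}
$$

where the supremum is over all policies. The reward and cost regrets at horizon $T$ are

$$
\Delta^{(R)}:=r^\star T-\sum_{t=1}^T r(x_t),\qquad
\Delta^{(i)}:=\sum_{t=1}^T c_i(x_t)-c_i^{ub}T .
$$

### 3.2 List of Assumptions

These are Assumptions 1–3 of Singh et al. (2020). The first is their definition of a unichain MDP.

**Assumption 1** $T_M<\infty$.

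**Assumption 2** Some policy satisfies the constraints in (1).

**Assumption 3** $|r|\le1$ and $|c_i|\le 1$ for all $i$.

## 4. The Algorithm UCB-CMDP

Let $N_t(x)$ be the number of visits to $x$ before time $t$. When $N_t(x)\ge1$, let $\hat p_t(x,\cdot)$ be the empirical distribution of the states that followed these visits. The confidence set $\mathcal M_t$ consists of all transition kernels $p'$ such that

$$
\|p'(x,\cdot)-\hat p_t(x,\cdot)\|_1\le\epsilon_t(x):=\sqrt{\frac{\alpha\log(t/\delta)}{N_t(x)}}\quad\text{for all }x,\qquad \alpha:=14S. \tag{2}
$$

An unvisited pair has $\epsilon_t(x)=\infty$ and imposes no condition.

Time is divided into episodes. Episode $k$ starts at time $\tau_k$, and $k_t$ is the episode containing $t$. At time $\tau_k$ the agent maximizes $\mu r$ over distributions $\mu$ on $\mathcal X$ and kernels $p'\in\mathcal M_{\tau_k}$, subject to

$$
\sum_a\mu(s,a)=\sum_x\mu(x)p'(x,s)\ \text{ for all } s,
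\qquad \mu c_i\le c_i^{ub}\ \text{ for all } i. \tag{3}
$$

The feasible set is compact, so a maximizer exists whenever it is nonempty.

> **Algorithm 1** UCB-CMDP (Singh et al., 2020)
>
> Start at $t=1$. For $k=1,2,\dots$:
>
> 1. Set $\tau_k:=t$ and $N_k^+(x):=\max\{1,N_{\tau_k}(x)\}$.
> 2. Choose a maximizer $(\tilde\mu_k,\tilde p_k)$ by any fixed rule, and let $\tilde\pi_k(a|s):=\tilde\mu_k(s,a)/\sum_b\tilde\mu_k(s,b)$. Use a fixed default policy where the denominator vanishes, or if (3) is infeasible.
> 3. Draw $a_t\sim\tilde\pi_k(\cdot|s_t)$, observe $s_{t+1}$, and increase $t$ by one. Repeat until some pair $x$ has been visited $N_k^+(x)$ times in this episode.

### 4.1 Performance of UCB-CMDP

**Theorem 1** *Let Assumptions 1–3 hold, let $\delta\in(0,1)$, and let $T/\delta\ge2$, as is automatic for $T\ge2$. For every initial state, with probability greater than $1-\delta$,*

$$
\max\big\{\Delta^{(R)},\Delta^{(1)},\dots,\Delta^{(M)}\big\}\le 34\,T_MS\sqrt{AT\log(T/\delta)} .
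$$

The proof is in Appendix A. It uses one lemma on Markov chains, proved in Appendix B.

**Remark 2** Three details of the original statement have to be made precise. First, Singh et al. (2020) leave $\alpha$ unspecified, and we take the coefficient $14S$ of UCRL2. Second, their pseudocode tests $a_t$ before drawing it, so we follow the doubling rule given in their text. Third, the case $T=1$, $\delta\to1$ must be excluded, since the bound then tends to $0$ while the regret need not.

**Remark 3** The bias of the optimistic model cannot be bounded in terms of $T_M$. Take two states, one action and $p\equiv1/2$, so that $T_M=2$. Let $r=c_1=(0,1/2)$ and $c_1^{ub}=1/4$. In the first episode every kernel is plausible. For any $\theta\in(0,1)$, the uniform $\mu$ and the kernel that changes state with probability $\theta$ form a maximizer. The bias of this kernel has span $1/(4\theta)$.

## Appendix A. Proof of Theorem 1

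Put $L:=\log(T/\delta)$ and $U:=T_MS\sqrt{ATL}$. Let $K:=k_T$, and cut off the last episode by setting $\tau_{K+1}:=T+1$. Call episode $k$ *good* if $p\in\mathcal M_{\tau_k}$, and let $G$ be the event that episodes $1,\dots,K$ are all good.

### Regret Decomposition

We first recall the usual optimism argument (cf. Altman, 1999). Take any policy that is feasible for (1). Its expected frequencies $\frac1n\sum_{t\le n}\mathbb P(x_t=\cdot)$ satisfy the balance equations in (3), with $p'=p$, up to an error of $1/n$. Hence any limit point $\mu$ satisfies (3) with $p'=p$, and $\mu r$ is at least the value of the policy. In a good episode the program is therefore feasible, and

$$
\tilde\mu_kr\ge r^\star,\qquad \tilde\mu_kc_i\le c_i^{ub}\ \text{ for all } i .
$$

On $G$, define for $f:\mathcal X\to[-1,1]$

$$
D(f):=\sum_{t=1}^T\big(f(x_t)-\tilde\mu_{k_t}f\big).
$$

Then $\Delta^{(R)}\le D(-r)$ and $\Delta^{(i)}\le D(c_i)$. Since $D$ is linear, its maximum over the cube $[-1,1]^{\mathcal X}$ is attained at a vertex. It thus suffices to show that, with probability greater than $1-\delta$, the event $G$ occurs and

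$$
D(f)\le34\,U\quad\text{for all }f\in\{-1,1\}^{\mathcal X}. \tag{4}
$$

Equivalently, (4) says that $\|N_{T+1}-\sum_{t\le T}\tilde\mu_{k_t}\|_1\le34U$.

### When Confidence Intervals Fail

**Lemma 4** $\mathbb P(G^c)<\delta/2$.

**Proof** Generate the process by giving each pair $x$ its own list of independent samples from $p(x,\cdot)$, and reading the next unused entry at each visit to $x$. Given the history up to $x_j$, the unused entries in the list of $x_j$ are independent with law $p(x_j,\cdot)$. Let $\hat q_{j,n}$ be the empirical distribution of the first $n$ of them. An $\ell_1$ norm on $\mathbb R^{\mathcal S}$ is a maximum over $2^S$ sign vectors, so Hoeffding's inequality gives

$$
\mathbb P\Big(\|\hat q_{j,n}-p(x_j,\cdot)\|_1>\sqrt{14S\log(t/\delta)/n}\Big)\le2^S(\delta/t)^{7S}. \tag{5}
$$

If $p\notin\mathcal M_t$, then $p$ violates (2) at some visited pair. The event in (5) then occurs with $j<t$ the time of the first visit to that pair, and $n<t$ its number of visits before $t$. Therefore

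$$
\mathbb P(G^c)\le\sum_{t\ge2}t^2\,2^S(\delta/t)^{7S}\le\delta\sum_{t\ge2}t^{-4}<\delta/2. \qquad\blacksquare
$$

### When Confidence Intervals Hold

Fix $f\in\{-1,1\}^{\mathcal X}$ and a good episode $k$. Both $p$ and $\tilde p_k$ lie in $\mathcal M_{\tau_k}$, so

$$
\|p(x,\cdot)-\tilde p_k(x,\cdot)\|_1\le e_k(x):=2\min\{1,\epsilon_{\tau_k}(x)\}\in(0,2].
$$

Let $P(s,\cdot)$, $g(s)$ and $e(s)$ be the averages of $p(s,a,\cdot)$, $f(s,a)$ and $e_k(s,a)$ over $a\sim\tilde\pi_k(\cdot|s)$. Thus $P$ is the true transition matrix under $\tilde\pi_k$.

Let $\nu(s):=\sum_a\tilde\mu_k(s,a)$. Then $\tilde\mu_k(s,a)=\nu(s)\tilde\pi_k(a|s)$, also when $\nu(s)=0$. Hence $\nu g=\tilde\mu_kf$, and the balance equations in (3) give

$$
\|\nu P-\nu\|_1=\Big\|\sum_x\tilde\mu_k(x)\big(p(x,\cdot)-\tilde p_k(x,\cdot)\big)\Big\|_1\le\tilde\mu_ke_k=\nu e .
$$

Lemma 6 now supplies a function $h_k$ on $\mathcal S$ such that

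$$
\|h_k\|_\infty\le T_M,\qquad g-\tilde\mu_kf\le h_k-Ph_k+T_M\,e. \tag{6}
$$

For $t$ in a good episode $k$, define

$$
Z_t:=f(x_t)-\tilde\mu_kf+h_k(s_{t+1})-h_k(s_t)-T_M\,e_k(x_t),
$$

and put $Z_t:=0$ in all other episodes. Let $\mathcal F_t:=\sigma(x_1,\dots,x_{t-1},s_t)$. The index $k_t$, whether that episode is good, and the objects attached to it are all determined by $\mathcal F_t$. So $Z_t$ is $\mathcal F_{t+1}$-measurable, and (6) at the state $s_t$ says that $\mathbb E[Z_t|\mathcal F_t]\le0$. Also $|Z_t|\le2+2T_M+2T_M\le6T_M$. By Azuma's inequality,

$$
\mathbb P\Big(\sum_{t=1}^TZ_t>9U\Big)\le\exp\Big(-\frac{81}{72}S^2AL\Big)\le(\delta/T)^{SA}. \tag{7}
$$

Within each episode the terms in $h_k$ telescope to at most $2T_M$ in absolute value. Hence, on $G$,

$$
D(f)\le\sum_{t=1}^TZ_t+2T_MK+T_M\sum_{t=1}^Te_{k_t}(x_t). \tag{8}
$$

The last two terms are controlled by the same sum.

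**Lemma 5** *Let $W:=\sum_{t=1}^TN_{k_t}^+(x_t)^{-1/2}$. Then $K-1\le W\le\sqrt{8SAT}$.*

**Proof** In each episode $k<K$, some pair $x$ is visited $N_k^+(x)$ times. These visits contribute $N_k^+(x)^{1/2}\ge1$ to $W$, which proves the lower bound.

If the $j$-th visit to $x$ occurs in episode $k$, the stopping rule gives $j\le2N_k^+(x)$. Using $\sum_{j\le n}j^{-1/2}\le2\sqrt n$ and then the Cauchy–Schwarz inequality,

$$
W\le\sum_x\sum_{j=1}^{N_{T+1}(x)}\sqrt{2/j}\le\sum_x\sqrt{8N_{T+1}(x)}\le\sqrt{8SAT}. \qquad\blacksquare
$$

### Completing the Proof

If $T\le100$, then on $G$ we have $D(f)\le2T\le20\sqrt T\le34U$, because $L\ge\log2$. Lemma 4 then finishes the proof.

Let $T>100$, so that $L>4$. Apply Lemma 4, and apply (7) to each of the $2^{SA}$ sign functions. The total probability of failure is less than

$$
\delta/2+(2\delta/T)^{SA}<\delta .
$$

Outside the failure event, $G$ occurs and $\sum_tZ_t\le9U$ for every sign function $f$.

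By Lemma 5, $K\le1+\sqrt{8SAT}\le3\sqrt{SAT}$. Since $\sqrt L>2$, it follows that $2T_MK\le3U$.

By (2), $e_k(x)\le2\sqrt{14SL/N_k^+(x)}$. This also holds for unvisited pairs, because $14SL\ge1$. So Lemma 5 gives

$$
T_M\sum_{t=1}^Te_{k_t}(x_t)\le2T_M\sqrt{14SL}\;W\le2\sqrt{112}\;U\le22\,U .
$$

Substituting into (8) yields $D(f)\le(9+3+22)U=34U$. This is (4), and Theorem 1 is proved. $\blacksquare$

## Appendix B. A Property of Markov Chains

**Lemma 6** *Let $P$ be a transition matrix on $\mathcal S$ whose mean hitting times between distinct states are at most $T_M$. Let $\nu$ be a distribution on $\mathcal S$, and let $e:\mathcal S\to(0,\infty)$ satisfy $\|\nu P-\nu\|_1\le\nu e$. Then for every $g:\mathcal S\to[-1,1]$ there is a function $h$ with $\|h\|_\infty\le T_M$ such that, at every state,*

$$
g-\nu g\le h-Ph+T_M\,e .
$$

**Proof** The matrix $P$ is irreducible. Let $\rho$ be its stationary distribution. The kernel of $I-P$ consists of the constants, so its range is the hyperplane $\{u:\rho u=0\}$. Put

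$$
\lambda:=\frac{\rho g-\nu g}{\rho e},\qquad
u:=\begin{cases}g-\rho g&\text{if }\lambda\le0,\\ g-\nu g-\lambda e&\text{if }\lambda>0.\end{cases}
$$

In both cases $\rho u=0$ and $u\le2$. Choose $h$ with $h-Ph=u$.

Run the chain $(X_t)_{t\ge0}$ from $s$ until it hits $s'\ne s$. The martingale $h(X_n)+\sum_{t<n}u(X_t)$ has bounded increments, and $T_{s,s'}$ has finite mean. Optional stopping therefore gives

$$
h(s)-h(s')=\mathbb E\sum_{t<T_{s,s'}}u(X_t)\le2T_M .
$$

Only the upper bound on $u$ was used, so this holds whatever the size of $\lambda$. As $s$ and $s'$ are arbitrary, we may add a constant to $h$ so that $\|h\|_\infty\le T_M$.

If $\lambda\le0$, then $g-\nu g\le g-\rho g=h-Ph$, and we are done. If $\lambda>0$, then

$$
g-\nu g=h-Ph+\lambda e. \tag{9}
$$

Averaging (9) under $\nu$ gives

$$
\lambda\,\nu e=(\nu P-\nu)h\le\|\nu P-\nu\|_1\|h\|_\infty\le T_M\,\nu e .
$$

Hence $\lambda\le T_M$, and (9) is the required inequality. $\blacksquare$
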